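\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{cond}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\capa}{Cap}

\title{Minimal time for the continuity equation with a localized control and a constraint on the density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a crowd transported by a bounded Lipschitz vector field, which can be perturbed in a fixed bounded connected open set. Duprez, Morancey and Rossi computed the infimum time to approximately steer one compactly supported density to another, and they raised the same problem under an upper bound on the density.

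For every bound and every final time, we give a necessary and sufficient condition for approximate controllability, where the mass in excess of the bound must tend to zero uniformly in time. The condition is of max-flow min-cut type. When it holds, the target is approached in $L^1$ with smooth controls. If the initial density is upper semicontinuous and the divergence of the field is continuous and non-negative, Lipschitz controls respect the bound exactly. The control region needs no regularity.
\end{abstract}

\section{Introduction and main results}

A large crowd is often described by its density, which solves a continuity equation. Two restrictions arise when one tries to steer it. The agents can be influenced only at certain places, and they cannot be packed beyond a certain density. The second restriction is central in the modelling of congestion, see \textit{e.g.} \cite{MRSV}. A related bound on the flux has been studied in optimal transport \cite{SDG}.

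The first restriction was studied by Duprez, Morancey and Rossi. They proved controllability results in \cite{DMR19} and determined the infimum time of approximate controllability in \cite{DMR20}. A hypothesis on the control region made in \cite{DMR20} was then verified for a large class of sets in \cite{BCRV}. Later works treat stabilization by localized controls \cite{PR,KM} and projected controllability of nonlocal equations \cite{GPS}.

The controls of \cite{DMR20} concentrate the crowd around finitely many trajectories. In one simulation, the density rises from $1/8$ to $8$. For this reason, two problems are proposed in \cite[Section 5.1]{DMR20}: to study the minimal time under a bound on the density, and to estimate the largest density produced by optimal strategies. We know of no earlier answer to them. In this article, we determine the pairs (final time, density bound) for which approximate controllability holds. This gives the minimal time for a given bound, and the least bound for a given time.

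Throughout the paper, $d\geqslant1$, the field $v:\R^d\to\R^d$ is bounded and Lipschitz, and $\omega\subset\R^d$ is a non-empty bounded connected open set. The data $\rho^0,\rho^1$ are compactly supported probability densities, and $\mu^l:=\rho^l\,dx$. We consider
\begin{equation}\label{eq:sys}
\left\{\begin{array}{ll}
\partial_t\rho+\Div((v+u)\rho)=0&\mbox{in }\R^d\times(0,T),\\
\rho(0)=\rho^0&\mbox{in }\R^d.
\end{array}\right.
\end{equation}
A \emph{control} is a bounded field $u(x,t)$ that is measurable in $t$, Lipschitz in $x$ uniformly in $t$, and zero for $x\notin\omega$. As in \cite{DMR20}, there is no bound common to all controls. A control is \emph{smooth} if it belongs to $C_c^\infty(\omega\times(0,T);\R^d)$.

Let $\Phi_t$ be the flow of $v$. The forward and backward entrance times, with values in $[0,\infty]$, are
\[
t^0(x):=\inf\{t\geqslant0:\Phi_t(x)\in\omega\},\qquad
t^1(x):=\inf\{t\geqslant0:\Phi_{-t}(x)\in\omega\}.
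\]
Set $\cF(t):=\mu^0(t^0\leqslant t)$ and $\cB(t):=\mu^1(t^1\leqslant t)$. Let $\cF^{-1}(m):=\inf\{t\geqslant0:\cF(t)\geqslant m\}$, define $\cB^{-1}$ likewise, and put
\[
S:=\sup_{m\in[0,1]}\{\cF^{-1}(m)+\cB^{-1}(1-m)\}.
\]
The main result of \cite{DMR20} for densities is Theorem 1.4 there. It assumes that the supremum $S^*$ of $t^l$ on $\supp\mu^l$, $l=0,1$, is finite, and it concerns weak convergence of measures. It gives approximate controllability for $T>S$, if the sets $\{x:d(x,\omega^c)>\eps\}$ are connected for small $\eps$. It excludes it for $S^*<T<S$, if the sets $\bigcup_{0<s<t}\Phi_s(\omega)$ have negligible boundaries. For $T=S$, see Remark \ref{rk:end} below.

\subsection{Minimal time under a density constraint}

\begin{definition}\label{def:adm}
Let $\kappa\in(0,\infty)$. A time $T>0$ is \emph{$\kappa$-admissible} if there is a sequence of controls whose solutions satisfy $\rho_n(T)\to\rho^1$ weakly as measures and
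\begin{equation}\label{eq:excess}
\sup_{t\in[0,T]}\int_{\R^d}(\rho_n(x,t)-\kappa)_+\,dx\xrightarrow[n\to\infty]{}0.
\end{equation}
We denote by $T_\kappa$ the infimum of the $\kappa$-admissible times.
\end{definition}

Both requirements are deliberately weak, so that our necessary conditions apply to every stronger notion. We will construct controls with better properties.

Fix a bounded Borel representative of $\Div v$, continuous if there is one, and let $\Lambda:=\sup|\Div v|$. The Jacobian of the flow is
\[
J_s(x):=\exp\int_0^s\Div v(\Phi_r(x))\,dr .
\]
Given $T>0$ and $b\in[0,T]$, define
\begin{equation}\label{eq:h}
h_b(x):=\min\{J_s(x):\ -t^1(x)\leqslant s\leqslant t^0(x),\ \ 0\leqslant b+s\leqslant T\}.
\end{equation}
Thus $\kappa h_b(x)$ is the largest density at $(x,b)$ that stays below $\kappa$ along the uncontrolled piece of trajectory through this point. We have $e^{-\Lambda T}\leqslant h_b\leqslant1$. Moreover $h_b=1$ on $\omega$, and $h_b\equiv1$ if $\Div v=0$.

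\begin{definition}
A \emph{cut} is a set $E=[0,T]\cap\bigcup_{i=1}^n[a_i,b_i)$, possibly empty, where
\[
0\leqslant a_1<b_1<\dots<a_n<b_n,\qquad a_n<T,\qquad b_n<T\ \mbox{ or }\ b_n=\infty.
\]
For each $i$ with $b_i<T$, let
\[
A_i:=\{x\in\R^d:\ t^1(x)\leqslant b_i-a_i,\ \ b_i+t^0(x)\in[0,T]\setminus E\}.
\]
The \emph{surplus} and the \emph{capacity} of $E$ are
\[
D(E):=\mu^0(t^0\in E)-\mu^1(T-t^1\in E),\qquad
\capa(E):=\sum_{b_i<T}\int_{A_i}h_{b_i}(x)\,dx .
\]
\end{definition}

The surplus is the mass that first enters $\omega$ during $E$, minus the mass that must leave $\omega$ for the last time during $E$. It has to be carried over to times outside $E$. It can wait in $\omega$, or it can travel along a trajectory that leaves $\omega$ and returns later. The bounded set $A_i\supset\omega$ is the room that these two options offer at time $b_i$.

\begin{cond}[Capacity condition]\label{cond}
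The pair $(T,\kappa)$ satisfies:
\begin{enumerate}
\item[(C1)] $\rho^0(x)=\rho^1(\Phi_T(x))J_T(x)$ for a.e.\ $x$ such that $t^0(x)\geqslant T$.
\item[(C2)] $\rho^0\leqslant\kappa h_0$ and $\rho^1\leqslant\kappa h_T$ almost everywhere.
\item[(C3)] $D(E)\leqslant\kappa\capa(E)$ for every cut $E$.
\end{enumerate}
\end{cond}

Items (C1) and (C2) concern the parts of the motion that no control can change. In (C3), each endpoint $b_i<T$ adds at least $|\omega|$ to the capacity. Only cuts with fewer than $1/(\kappa|\omega|)$ such endpoints therefore have to be tested.

Our main result is the following.

\begin{theorem}[Admissible times]\label{th:main}
For $T>0$ and $\kappa\in(0,\infty)$, the following statements are equivalent:
\begin{enumerate}
\item[(i)] The time $T$ is $\kappa$-admissible.
\item[(ii)] The Capacity Condition \ref{cond} holds.
\item[(iii)] There is a sequence of smooth controls whose solutions satisfy \eqref{eq:excess} and $\|\rho_n(T)-\rho^1\|_{L^1}\to0$.
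\end{enumerate}
The set of $\kappa$-admissible times is closed in $(0,\infty)$. In particular, if $0<T_\kappa<\infty$, then $T_\kappa$ is the least time at which Condition \ref{cond} holds.
\end{theorem}

In other words, when (C1) holds, $T$ is $\kappa$-admissible if and only if $\kappa\geqslant\kappa^*(T)$, where
\[
\kappa^*(T):=\max\left\{\Big\|\frac{\rho^0}{h_0}\Big\|_{L^\infty},\ \Big\|\frac{\rho^1}{h_T}\Big\|_{L^\infty},\ \sup_{E}\frac{D(E)_+}{\capa(E)}\right\},
\]
with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

With slightly more regularity, \eqref{eq:excess} can be replaced by a pointwise bound. The next result covers continuous initial densities, as well as uniform densities on compact sets.

\begin{theorem}[Pointwise bounds]\label{th:point}
Assume that $\Div v$ is continuous and that $\rho^0:\R^d\to[0,\infty)$ is upper semicontinuous with compact support. Let $T$ be $\kappa$-admissible and let $\eps>0$.
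\begin{enumerate}
\item[(i)] If $\Div v\geqslant0$, there is a control such that $\|\rho(T)-\rho^1\|_{L^1}\leqslant\eps$ and $\rho\leqslant\kappa$ on $\R^d\times[0,T]$.
\item[(ii)] If $\rho^0\leqslant\kappa h_0$ at every point, then, whatever the sign of $\Div v$, there is a smooth control such that $\|\rho(T)-\rho^1\|_{L^1}\leqslant\eps$ and $\rho\leqslant\kappa+\eps$ on $\R^d\times[0,T]$.
\end{enumerate}
\end{theorem}

In the setting of Item (i), Condition \ref{cond} is thus necessary and sufficient for approximate controllability under the exact constraint $\rho\leqslant\kappa$. We do not know whether the semicontinuity of $\rho^0$ can be dropped.

\subsection{Explicit values and bounds for the minimal time}

Let $S_*:=\max\{\cF^{-1}(1),\cB^{-1}(1)\}$, so that $S_*\leqslant S$ and $S_*\leqslant S^*$. For $0<t<T$, define
\[
Q_T(t):=\cF(t)+\cB(T-t)-1\leqslant1.
\]
We say that \emph{trajectories do not return} if $t^0(x)+t^1(x)=\infty$ for a.e.\ $x\notin\omega$. This holds for instance if $v$ is constant and $\omega$ is convex.

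\begin{corollary}\label{cor:S}
Let $T>0$ satisfy $T\geqslant S_*$.
\begin{enumerate}
\item[(i)] If $T\geqslant S$, if \textup{(C2)} holds and if $\sup Q_T\leqslant\kappa|\omega|$, then $T$ is $\kappa$-admissible. The first two conditions are always necessary.
\item[(ii)] If trajectories do not return, the third condition is necessary too. The $\kappa$-admissible times in $[S_*,\infty)$ then form an interval, which is empty or has left endpoint $S$.
\item[(iii)] Without density constraint, $\rho^1$ is an $L^1$-limit of states reachable at time $T$ if and only if $T\geqslant S$. Smooth controls suffice.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rk:end}
Item (iii) strengthens the positive part of \cite[Theorem 1.4]{DMR20}: the convergence is strong, the condition on the sets $\{d(\cdot,\omega^c)>\eps\}$ disappears, and $T=S$ is allowed. The negative part of that theorem is stated for $T\in(S^*,S]$. Its proof picks $m$ with $T<\cF^{-1}(m)+\cB^{-1}(1-m)$, which requires $T<S$. Item (iii) shows that the endpoint must indeed be removed. For weak convergence with no density bound and $T<S$, we add nothing to \cite{DMR20,BCRV}.
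\end{remark}

When trajectories do return, a small control region can treat the crowd in several passes.

\begin{corollary}\label{cor:rec}
Assume that $\Div v=0$ and $\rho^0,\rho^1\leqslant\kappa$. Assume that there is $P>0$ such that, for $(\mu^0+\mu^1)$-a.e.\ $x$, the set $\{t\in\R:\Phi_t(x)\in\omega\}$ meets every open interval of length $P$. Then every time
\[
T\geqslant2P\Big(1+\frac1{\kappa|\omega|}\Big)
\]
is $\kappa$-admissible.
\end{corollary}

The order $1/|\omega|$ is optimal. In Section \ref{sec:rot}, we give an example where $T_\kappa$ has this order while $S$ stays bounded.

The idea that agents cross $\omega$ as fast as one wishes comes from \cite{DMR20}. We use it to view $\omega$ as a reservoir of size $\kappa|\omega|$ in a time-expanded network, a device due to Ford and Fulkerson \cite{FF}. Condition (C3) is then an analogue of Gale's feasibility criterion \cite{Gale}. Max-flow min-cut theorems in continuous time with storage are known for finite networks \cite{ANP,Phil,KNS}. Here there is a continuum of return times, and the flow of mass must be produced by a Lipschitz vector field. We use only the finite max-flow min-cut theorem, and pass to the limit along each trajectory. The controls are built by Moser's method \cite{Moser}. Errors are propagated by the $L^1$ contraction property, as in the work of Ruiz-Balet and Zuazua \cite{RZ} on neural vector fields.

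Section \ref{sec:prelim} collects properties of flows and entrance times. Section \ref{sec:discrete} solves a time-discrete problem. The main results are proved in Section \ref{sec:cont}, and Section \ref{sec:ex} contains three examples.

\section{Flows, entrance times and cuts}\label{sec:prelim}

\subsection{Solutions of System \eqref{eq:sys}}

We use the following classical facts, see \textit{e.g.} \cite[Section 2]{AC}. Let $w(x,t)$ be bounded, measurable in $t$ and uniformly Lipschitz in $x$. Its flow $X_t$ is bi-Lipschitz. For $f\in L^1$, the unique solution of $\partial_t\rho+\Div(w\rho)=0$ with $\rho(0)=f$ is the density $X_t\#f$ of the push-forward of $f\,dx$. It is continuous in time with values in $L^1$, and Liouville's formula reads
\begin{equation}\label{eq:liou}
\rho(X_t(x),t)=f(x)\exp\Big(-\int_0^t\Div w(X_r(x),r)\,dr\Big)\quad\mbox{for a.e. }x.
\end{equation}
The map $f\mapsto X_t\#f$ is a linear, order-preserving isometry of $L^1$. For $w=v$, we have
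\[
(\Phi_s\#f)(\Phi_s(x))=\frac{f(x)}{J_s(x)},\qquad J_{s+r}(x)=J_s(x)J_r(\Phi_s(x)),\qquad |\log J_s|\leqslant\Lambda|s|.
\]

If $\Div w$ is continuous, we define $\rho$ at every point by \eqref{eq:liou}. Upper semicontinuity of $f$ is then preserved. Moreover, let $\sigma(x,t)$ be smooth and positive. Differentiating $\log\sigma(X_t(x),t)$ and using \eqref{eq:liou}, we obtain the comparison principle
\begin{equation}\label{eq:comp}
\left.\begin{array}{c}
\partial_t\sigma+w\cdot\nabla\sigma+\sigma\Div w\geqslant-C\sigma\\
f\leqslant\sigma(\cdot,0)
\end{array}\right\}\ \Longrightarrow\ \rho(x,t)\leqslant e^{Ct}\sigma(x,t).
\end{equation}

\subsection{Entrance times and cuts}

The functions $t^0,t^1$ are upper semicontinuous because $\omega$ is open. The next lemma is the reason why we need no assumption on $\partial\omega$.

\begin{lemma}\label{lem:null}
For $0<c<\infty$, the sets $\{t^0=c\}$ and $\{t^1=c\}$ are negligible.
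\end{lemma}
\begin{proof}
Let $Z:=\{t^0=c\}$. If $y\in Z$, then $t^0(\Phi_r(y))=c-r$ for $0\leqslant r\leqslant c$. Hence $\{s:\Phi_s(x)\in Z\}$ is countable for each $x$. By Fubini's theorem, $\Phi_{-s}(Z)$ is negligible for some $s$, and so is $Z$. For $t^1$, replace $v$ by $-v$.
\end{proof}

We extend controls by zero for $t\notin[0,T]$, so that trajectories are defined on $\R$.

\begin{lemma}\label{lem:free}
Let $u$ be a control, $\gamma$ a trajectory of $v+u$, $b\in\R$ and $y:=\gamma(b)$. Then $\gamma(b+s)=\Phi_s(y)$ for all real $s\in[-t^1(y),t^0(y)]$, and
\[
b+t^0(y)=\inf\{t\geqslant b:\gamma(t)\in\omega\},\qquad b-t^1(y)=\sup\{t\leqslant b:\gamma(t)\in\omega\}.
\]
\end{lemma}
\begin{proof}
On a time interval where a curve stays outside $\omega$, it is a trajectory of $v$ if and only if it is a trajectory of $v+u$. By uniqueness for both equations, $\gamma(b+s)$ and $\Phi_s(y)$ coincide as long as one of them stays outside $\omega$.
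\end{proof}

A \emph{visit} of $\gamma$ is a time $t\in(0,T)$ with $\gamma(t)\in\omega$. The visits form an open set, which is non-empty if and only if $t^0(\gamma(0))<T$. In this case its infimum and supremum are
\begin{equation}\label{eq:ab}
\alpha=t^0(\gamma(0))<\beta=T-t^1(\gamma(T)).
\end{equation}
We will often use the following property of a cut $E$. Each of the sets $E$ and $[0,T]\setminus E$ contains a right neighbourhood of each of its points other than $T$. It also contains a left neighbourhood of each of its points other than $0$, the $a_i$ and the $b_i$.

\begin{lemma}\label{lem:cross}
Let $E$ be a cut and $u$ a control.
\begin{enumerate}
\item[(i)] If a trajectory $\gamma$ of $v+u$ has visits $s<s'$ with $s\in E$ and $s'\notin E$, then $\gamma(b_i)\in A_i$ for some $i$ with $b_i<T$.
\item[(ii)] The solution of System \eqref{eq:sys} satisfies
\begin{equation}\label{eq:cut}
\mu^0(t^0\in E)\leqslant\int_{\{T-t^1\in E\}}\rho(T)+\sum_{b_i<T}\int_{A_i}\rho(b_i).
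\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Item (i).} Let $i$ be the largest index such that $b_i\leqslant s'$ and $[a_i,b_i)$ contains a visit. It exists because of $s$. By Lemma \ref{lem:free}, we have $t^1(\gamma(b_i))\leqslant b_i-a_i$, and $r:=b_i+t^0(\gamma(b_i))\leqslant s'$ is the infimum of the visits in $[b_i,T)$. Suppose that $r\in[a_j,b_j)$. Then $j>i$, this interval contains a visit, and $b_j\leqslant s'$ since $s'\notin E$. This contradicts the choice of $i$. Hence $r\notin E$.

\textbf{Item (ii).} By Lemma \ref{lem:null}, for a.e.\ starting point $x$, we have $t^0(x)\neq T$ and the number $T-t^1(\gamma(T))$ is none of the $a_i,b_i$. Take such a point with $t^0(x)\in E$. The visits close to $\alpha$ belong to $E$. Either $\beta\in E$, or the visits close to $\beta$ lie outside $E$ and Item (i) applies. Integrating with respect to $\mu^0$ gives \eqref{eq:cut}.
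\end{proof}

\section{Controllability of a time-discrete model}\label{sec:discrete}

In this section, the mass in $\omega$ may be rearranged instantly at $N$ equally spaced times. In between, it follows $v$.

\begin{definition}
Let $N\geqslant1$ and $\tau:=T/N$. A \emph{plan} with $N$ steps and accuracy $\eps$ consists of non-negative functions $f_0,\dots,f_N,g_0,\dots,g_{N-1}\in L^1(\R^d)$ such that, for $0\leqslant k<N$:
\begin{enumerate}
\item[(P1)] $g_k=f_k$ outside $\omega$, and $\int_\omega g_k=\int_\omega f_k$.
\item[(P2)] $f_{k+1}=\Phi_\tau\#g_k$, and $g_k\leqslant\kappa\min_{0\leqslant s\leqslant\tau}J_s$.
\item[(P3)] $f_0\leqslant\kappa$, $\|f_0-\rho^0\|_{L^1}\leqslant\eps$ and $\|f_N-\rho^1\|_{L^1}\leqslant\eps$.
\end{enumerate}
\end{definition}

The inequality in (P2) says that $\Phi_s\#g_k\leqslant\kappa$ for $0\leqslant s\leqslant\tau$. In particular, all the functions of a plan are bounded by $\kappa$.

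We will use the max-flow min-cut theorem \cite{FF}. Consider a finite directed network with a source, a sink and non-negative real capacities. A flow assigns to each arc a number between zero and its capacity, with conservation at all other nodes. The maximal value of a flow is the minimum, over the sets of nodes containing the source but not the sink, of the total capacity of the outgoing arcs.

\begin{proposition}\label{prop:plan}
Assume the Capacity Condition \ref{cond} and let $\eps>0$. For every sufficiently large $N$, there is a plan with $N$ steps and accuracy $\eps$.
\end{proposition}

\begin{proof}
We label the trajectories of $v$ by their initial point $x$. Set
\[
W:=\{t^0\geqslant T\},\qquad M:=1-\mu^0(W),\qquad \hat\rho^1:=(\rho^1\circ\Phi_T)J_T=\Phi_{-T}\#\rho^1,
\]
\[
L_{s,s'}(x):=\kappa\min_{s\leqslant r\leqslant s'}J_r(x).
\]
For $x\notin W$, let $\alpha=\alpha(x)$ and $\beta=\beta(x)$ be given by \eqref{eq:ab} for $\gamma(t)=\Phi_t(x)$. Conditions (C1) and (C2) give, almost everywhere,
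\begin{equation}\label{eq:lag}
\rho^0=\hat\rho^1\leqslant L_{0,T}\ \mbox{ on }W,\qquad
\rho^0\leqslant L_{0,\alpha}\ \mbox{ and }\ \hat\rho^1\leqslant L_{\beta,T}\ \mbox{ outside }W.
\end{equation}
In Step 1 we build a network. In Steps 2 and 3 we show that it carries almost all of the mass $M$. In Step 4 we turn a maximal flow into a plan.

\textbf{Step 1: The network.} Let $\cV(x):=\{k\in\{0,\dots,N-1\}:\Phi_{k\tau}(x)\in\omega\}$. Define the following functions, each extended by zero:
\[
\begin{array}{ll}
p_k:=\min\{\rho^0,L_{0,k\tau}\}&\mbox{where }k=\min\cV(x),\\
q_k:=\min\{\hat\rho^1,L_{k\tau,T}\}&\mbox{where }k=\max\cV(x),\\
c_{jk}:=L_{j\tau,k\tau}&\mbox{where $j<k$ are consecutive elements of }\cV(x).
\end{array}
\]
They are integrable. They vanish on $W$, where $\cV(x)$ is empty. For $x\notin W$, the set of visits is open and non-empty, so $\tau\min\cV(x)\to\alpha$ and $\tau\max\cV(x)\to\beta$ as $N\to\infty$. By \eqref{eq:lag},
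\begin{equation}\label{eq:pq}
\sum_kp_k\to\rho^0\quad\mbox{and}\quad\sum_kq_k\to\hat\rho^1\qquad\mbox{a.e.\ outside }W.
\end{equation}

The network has nodes $0,\dots,N-1$, a source and a sink. The arc from the source to $k$ has capacity $\int p_k$. For $j<k$, the arc from $j$ to $k$ has capacity $\int c_{jk}$. The arc from $k$ to the sink has capacity $\int q_k$. By the max-flow min-cut theorem, there is $I_N\subset\{0,\dots,N-1\}$ such that the maximal value of a flow is
\[
M_N=\int G_N,\qquad G_N:=\sum_{k\notin I_N}p_k+\sum_{j<k,\ j\in I_N,\ k\notin I_N}c_{jk}+\sum_{k\in I_N}q_k .
\]
We claim that $M_N\geqslant M-\eps$ for large $N$. Suppose instead that $M_N<M-\eps$ along a subsequence.

\textbf{Step 2: A limit cut.} A change of variables gives, independently of $k$,
\[
\int c_{k,k+1}=\int_{\omega\cap\Phi_{-\tau}(\omega)}L_{0,\tau}\xrightarrow[N\to\infty]{}\kappa|\omega|>0 .
\]
Since $M_N\leqslant1$, the functions $t\mapsto\one_{I_N}(\lfloor t/\tau\rfloor)$ have a bounded number of downward jumps in $(0,T)$, hence a bounded number of jumps. Along a further subsequence, the initial value and the number of jumps are constant, and each jump time converges. We obtain a finite set $Y$ and a cut $E$ such that, for each $s\in(0,T)\setminus Y$ and all large $N$,
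\begin{equation}\label{eq:lim}
\lfloor s/\tau\rfloor\in I_N\iff s\in E.
\end{equation}

For $b_i<T$, put $s_i^-:=b_i-t^1(\Phi_{b_i}(x))$ and $s_i^+:=b_i+t^0(\Phi_{b_i}(x))$. Call $i$ \emph{active} at $x$ if $\Phi_{b_i}(x)\in A_i$. By Lemma \ref{lem:null}, for a.e.\ $x$ and all $i$,
\begin{equation}\label{eq:gen}
s_i^-\neq a_i,\qquad s_i^+\neq T,\qquad T-t^1(\Phi_T(x))\neq a_i.
\end{equation}
In particular, at a.e.\ point of $W$ no index is active. Define $G:=0$ on $W$ and
\[
G:=\rho^0\,\one_{\{\alpha\notin E\}}+\sum_{i\ \mathrm{active}}L_{s_i^-,s_i^+}+\hat\rho^1\,\one_{\{\beta\in E\}}\qquad\mbox{outside }W.
\]
For an active index, $L_{s_i^-,s_i^+}=\kappa(h_{b_i}\circ\Phi_{b_i})J_{b_i}$. Changing variables, and using Lemma \ref{lem:null} and (C3), we find
\begin{equation}\label{eq:G}
\int G=M-\mu^0(t^0\in E)+\kappa\capa(E)+\mu^1(T-t^1\in E)\geqslant M.
\end{equation}

\textbf{Step 3: Lower semicontinuity.} We prove that $\liminf G_N\geqslant G$ almost everywhere. Fix $x\notin W$ satisfying \eqref{eq:lag}, \eqref{eq:pq} and \eqref{eq:gen}.

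Let $i$ be active. There are visits arbitrarily close to $s_i^-$ on its left. They belong to $(a_i,b_i)\subset E$, since $a_i<s_i^-\leqslant b_i$. There are also visits arbitrarily close to $s_i^+$ on its right. They do not belong to $E$, since $s_i^+\in[0,T)\setminus E$. It follows that $\alpha<s_i^-\leqslant s_i^+<\beta$. If $j>i$ is also active, then $(a_j,s_j^-)$ contains a visit, so $s_i^+<s_j^-$. Thus the sets $\{\alpha\}$, $\{\beta\}$ and $[s_i^-,s_i^+]$, for $i$ active, are pairwise disjoint. Take $\delta>0$ so small that their closed $\delta$-neighbourhoods are disjoint too.

If $s\notin Y$ is a visit, then for large $N$ the index $\lfloor s/\tau\rfloor$ belongs to $\cV(x)$ and satisfies \eqref{eq:lim}. We use this for each term of $G(x)$.
\begin{itemize}
\item Let $i$ be active. Outside $Y$, choose a visit in $(s_i^--\delta,s_i^-)\cap E$ and a visit in $(s_i^+,s_i^++\delta)\setminus E$. For large $N$, they give an element of $\cV(x)\cap I_N$ and a larger element of $\cV(x)\setminus I_N$. Between these, there are consecutive elements $j<k$ of $\cV(x)$ with $j\in I_N$ and $k\notin I_N$. So $G_N(x)$ contains a term
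\[
c_{jk}(x)\geqslant L_{s_i^--\delta,s_i^++\delta}(x)\geqslant e^{-\Lambda\delta}L_{s_i^-,s_i^+}(x).
\]
\item Let $\alpha\notin E$. Choose a visit in $(\alpha,\alpha+\delta)\setminus(E\cup Y)$. For large $N$, it gives an element of $\cV(x)\setminus I_N$. If $\min\cV(x)\notin I_N$, then $G_N(x)$ contains the term $p_{\min\cV(x)}(x)$, which tends to $\rho^0(x)$ by \eqref{eq:pq}. Otherwise, it contains a term $c_{jk}(x)$ with $[j\tau,k\tau]\subset[\alpha,\alpha+\delta]$. By \eqref{eq:lag}, this term is at least $e^{-\Lambda\delta}\kappa J_\alpha(x)\geqslant e^{-\Lambda\delta}\rho^0(x)$.
\item Let $\beta\in E$. By \eqref{eq:gen}, there is a visit in $(\beta-\delta,\beta)\cap E$ outside $Y$. For large $N$, it gives an element of $\cV(x)\cap I_N$. If $\max\cV(x)\in I_N$, then $G_N(x)$ contains the term $q_{\max\cV(x)}(x)$, which tends to $\hat\rho^1(x)$. Otherwise, it contains a term $c_{jk}(x)\geqslant e^{-\Lambda\delta}\hat\rho^1(x)$ with $[j\tau,k\tau]\subset[\beta-\delta,\beta]$.
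\end{itemize}
By the choice of $\delta$, these terms of $G_N(x)$ are distinct. Hence $\liminf G_N(x)\geqslant e^{-\Lambda\delta}G(x)$, and we let $\delta\to0$. Fatou's lemma now gives $\int G\leqslant M-\eps$, which contradicts \eqref{eq:G}. The claim is proved.

\textbf{Step 4: The plan.} Fix $N$ with $M_N\geqslant M-\eps$ and take a maximal flow. Multiply each of $p_k,c_{jk},q_k$ by a constant in $[0,1]$, so that its integral becomes the flow on the corresponding arc. Denote the results by $\tilde p_k,\tilde c_{jk},\tilde q_k$. For $k=-1,\dots,N-1$, set
\[
\ell_k:=\rho^0\one_W+\sum_{l>k}\tilde p_l+\sum_{j\leqslant k<l}\tilde c_{jl}+\sum_{j\leqslant k}\tilde q_j .
\]
At each point, at most one term is non-zero. Therefore $\ell_k\leqslant L_{k\tau,(k+1)\tau}$ for $k\geqslant0$. The difference
\[
\ell_k-\ell_{k-1}=\tilde q_k+\sum_{l>k}\tilde c_{kl}-\tilde p_k-\sum_{j<k}\tilde c_{jk}
\]
vanishes outside $\Phi_{-k\tau}(\omega)$. Its integral is zero by conservation at the node $k$. Finally, $\ell_{-1}\leqslant\rho^0\leqslant\kappa$ and $\ell_{N-1}\leqslant\hat\rho^1$, and both $\ell_{-1}$ and $\ell_{N-1}$ have integral $1-M+M_N\geqslant1-\eps$. Hence $f_k:=\Phi_{k\tau}\#\ell_{k-1}$ and $g_k:=\Phi_{k\tau}\#\ell_k$ form a plan with accuracy $\eps$.
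\end{proof}

\section{Minimal time for the continuity equation}\label{sec:cont}

We first show how a control can imitate an instantaneous rearrangement. We then prove the main results.

\subsection{Fast rearrangements in the control region}

Call $(\sigma_0,\sigma_1)$ a \emph{Moser pair} if $\sigma_0,\sigma_1$ are smooth positive functions on $\R^d$, constant outside a ball, such that $\sigma_1-\sigma_0\in C_c^\infty(\omega)$ has integral zero. Since $\omega$ is connected, there is then $z\in C_c^\infty(\omega;\R^d)$ with $\Div z=\sigma_0-\sigma_1$, see \cite[Theorem 17.30]{Lee}.

Fix a smooth $\theta:[0,1]\to[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. Following Moser \cite{Moser}, set
\[
\sigma_s:=\sigma_0+\theta(s)(\sigma_1-\sigma_0),\qquad \xi_s:=\theta'(s)\,z/\sigma_s .
\]
Then $\partial_s\sigma_s+\Div(\sigma_s\xi_s)=0$. The flow $\psi_s$ of $\xi_s$ thus sends $\sigma_0$ to $\sigma_s$, and it is the identity outside $\omega$. For $f\in L^1(\R^d)$, we deduce that
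\begin{equation}\label{eq:psi}
\psi_s\#f=f\ \mbox{ outside }\omega,\qquad\|\psi_s\#f-\sigma_s\|_{L^1(\omega)}=\|f-\sigma_0\|_{L^1(\omega)} .
\end{equation}
For $\eta>0$ and $t\in[0,\eta]$, define
\[
u_\eta(\cdot,t):=\frac1\eta\,\xi_{t/\eta},\qquad
\tilde u_\eta(\cdot,t):=u_\eta(\cdot,t)+\Big(\frac\kappa{\sigma_{t/\eta}}-1\Big)v,
\]
and extend both fields by zero for $t>\eta$. The first one is a smooth control. We use the second one only when $\sigma_0=\kappa$ outside a compact subset of $\omega$, in which case it is a control.

\begin{lemma}\label{lem:moser}
Let $f\in L^1(\R^d)$, and let $\rho_\eta$, $\tilde\rho_\eta$ be the solutions starting from $f$ with controls $u_\eta$, $\tilde u_\eta$.
\begin{enumerate}
\item[(i)] As $\eta\to0$, both $\rho_\eta(\eta s)$ and $\tilde\rho_\eta(\eta s)$ converge to $\psi_s\#f$ in $L^1$, uniformly in $s\in[0,1]$.
\item[(ii)] If $\Div v$ is continuous and $f\leqslant\sigma_0$ everywhere, there is $C$ independent of $\eta$ such that
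\[
\rho_\eta(\eta s)\leqslant e^{C\eta}\sigma_s\ \mbox{ for }s\in[0,1],\qquad
\rho_\eta(t)\leqslant e^{2C\eta}\,\Phi_t\#\sigma_1\ \mbox{ for }t\geqslant\eta .
\]
\item[(iii)] If moreover $\Div v\geqslant0$, then $\tilde\rho_\eta(\eta s)\leqslant\sigma_s$ for $s\in[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Item (i).} In the time variable $s=t/\eta$, the velocity is $\xi_s+\eta v_s$, where $v_s=v$ or $v_s=\kappa v/\sigma_s$. The solution operators are isometries of $L^1$, so we may assume that $f\in C_c^\infty(\R^d)$. Then $\psi_s\#f$ is smooth with compact support. It solves the continuity equation with velocity $\xi_s+\eta v_s$ and source term $\eta\Div(v_s\,\psi_s\#f)$. By Duhamel's formula, the distance to be estimated is at most $\eta\int_0^1\|\Div(v_r\,\psi_r\#f)\|_{L^1}\,dr$.

\textbf{Item (ii).} Let $C:=\Lambda+\|v\|_{L^\infty}\sup_s\|\nabla\log\sigma_s\|_{L^\infty}$ and $\sigma(x,t):=\sigma_{t/\eta}(x)$. We have
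\[
\partial_t\sigma+\Div((v+u_\eta)\sigma)=v\cdot\nabla\sigma+\sigma\Div v\geqslant-C\sigma,
\]
so \eqref{eq:comp} gives the first bound. Since $\sigma_1\leqslant e^{C\eta}\Phi_\eta\#\sigma_1$, the second bound holds at $t=\eta$. It is preserved afterwards, because the control is zero.

\textbf{Item (iii).} Here $(v+\tilde u_\eta)\sigma=\kappa v+u_\eta\sigma$. Thus $\partial_t\sigma+\Div((v+\tilde u_\eta)\sigma)=\kappa\Div v\geqslant0$, and \eqref{eq:comp} applies with $C=0$.
\end{proof}

For pointwise bounds, the Moser pair must be chosen with more care. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:approx}
\begin{enumerate}
\item[(i)] Let $f:\R^d\to[0,\infty)$ be upper semicontinuous with compact support. There are smooth positive functions $\phi_j$ that decrease pointwise to $f$, with $\phi_j=2^{-j}$ outside a fixed ball.
\item[(ii)] Let $H$ be bounded and lower semicontinuous on $\R^d$, with $\inf H>0$. Let $\sigma_0$ be smooth, positive and constant outside a ball. Assume that $\sigma_0\leqslant H$ outside a compact subset of $\omega$, and that $\int_\omega\sigma_0<\int_\omega H$. Let $g$ be measurable with $0\leqslant g\leqslant H$ a.e.\ in $\omega$, and let $\delta>0$. Then there is $\sigma_1\leqslant H$ such that $(\sigma_0,\sigma_1)$ is a Moser pair and
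\begin{equation}\label{eq:s1}
\|\sigma_1-g\|_{L^1(\omega)}\leqslant\Big|\int_\omega(\sigma_0-g)\Big|+\delta .
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{th:main}}

It is clear that (iii) implies (i).

\medskip\noindent
We prove that \textbf{(i) implies (ii)}. Let $\rho_n$ be as in Definition \ref{def:adm}, and let $\eps_n\to0$ be the supremum in \eqref{eq:excess}.

\textbf{Step 1: Convergence on Borel sets.} By Lemma \ref{lem:free}, all $\rho_n(T)$ are supported within distance $T\|v\|_{L^\infty}$ of $\supp\rho^0\cup\overline\omega$. The functions $\min\{\rho_n(T),\kappa\}$ are uniformly bounded and converge to $\rho^1$ as measures, hence weakly-$*$ in $L^\infty$. It follows that
\begin{equation}\label{eq:setwise}
\int_A\rho_n(T)\to\mu^1(A)\qquad\mbox{for every Borel set }A.
\end{equation}
If $A\subset\{t^0\geqslant T\}$, then $\mu^0(A)=\int_{\Phi_T(A)}\rho_n(T)$ by Lemma \ref{lem:free}. In the limit, $\mu^0(A)=\mu^1(\Phi_T(A))$. This is (C1).

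\textbf{Step 2: Propagation of the constraint.} We show that, for each $b\in[0,T]$,
\begin{equation}\label{eq:hb}
\int(\rho_n(b)-\kappa h_b)_+\to0 .
\end{equation}
Let $b+s\in[0,T]$ and $U_s:=\{-t^1\leqslant s\leqslant t^0\}$. The controlled flow from time $b$ to time $b+s$ is a bijection that coincides with $\Phi_s$ on $U_s$. For a Borel set $A\subset U_s$, we therefore have
\[
\int_A\rho_n(b)=\int_{\Phi_s(A)}\rho_n(b+s)\leqslant\kappa\int_AJ_s+\eps_n .
\]
Hence $\int_{U_s}(\rho_n(b)-\kappa J_s)_+\leqslant\eps_n$. For $\delta>0$, let $h^\delta$ be the minimum in \eqref{eq:h} restricted to $s\in\delta\mathbb Z$. The range of $s$ in \eqref{eq:h} is an interval containing $0$. Rounding towards $0$ thus gives $h^\delta\leqslant e^{\Lambda\delta}h_b$. At most $1+T/\delta$ values of $s$ are involved, so
\[
\int(\rho_n(b)-\kappa h_b)_+\leqslant1-e^{-\Lambda\delta}+\int(\rho_n(b)-\kappa h^\delta)_+\leqslant\Lambda\delta+(1+T/\delta)\,\eps_n .
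\]
Letting $n\to\infty$ and then $\delta\to0$ proves \eqref{eq:hb}.

\textbf{Step 3: Conclusion.} Condition (C2) follows from \eqref{eq:hb} with $b=0$ and $b=T$, together with \eqref{eq:setwise}. Now write \eqref{eq:cut} for $\rho_n$. The first term on the right tends to $\mu^1(T-t^1\in E)$ by \eqref{eq:setwise}. The upper limit of the sum is at most $\kappa\capa(E)$ by \eqref{eq:hb}. This is (C3).

\medskip\noindent
We now prove that \textbf{(ii) implies (iii)}. Let $\eps>0$. Take a plan with accuracy $\eps$ from Proposition \ref{prop:plan}, and set $\delta:=\eps/(4N)$.

Fix $k<N$. By (P1), we can approximate $f_k$ and $g_k$ in $L^1(\omega)$ by non-negative functions of $C_c^\infty(\omega)$ with equal integrals. Adding the same small constant to both, we obtain a Moser pair with
\[
\|\sigma_0-f_k\|_{L^1(\omega)}\leqslant\delta,\qquad\|\sigma_1-g_k\|_{L^1(\omega)}\leqslant\delta .
\]
By \eqref{eq:psi} and (P1), $\psi_s\#f_k$ is at $L^1$-distance at most $2\delta$ from $(1-\theta(s))f_k+\theta(s)g_k$. Let $\rho_\eta$ be the solution starting from $f_k$ with control $u_\eta$. By Lemma \ref{lem:moser}(i), for $\eta<\tau$ small enough:
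\begin{itemize}
\item for $s\in[0,1]$, $\rho_\eta(\eta s)$ is within $3\delta$ of $(1-\theta(s))f_k+\theta(s)g_k\leqslant\kappa$;
\item for $t\in[\eta,\tau]$, $\rho_\eta(t)$ is within $3\delta$ of $\Phi_{t-\eta}\#g_k\leqslant\kappa$;
\item $\rho_\eta(\tau)$ is within $4\delta$ of $\Phi_\tau\#g_k=f_{k+1}$.
\end{itemize}
For each $k$, use this control, shifted in time, on $[k\tau,(k+1)\tau]$. We obtain a smooth control on $[0,T]$. Since the solution operators are isometries, the solution starting from $\rho^0$ satisfies $\|\rho(k\tau)-f_k\|_{L^1}\leqslant\eps+4k\delta$ for all $k$. At every time, it is within $\eps+4N\delta=2\eps$ of a function bounded by $\kappa$. So $\int(\rho(t)-\kappa)_+\leqslant2\eps$ for all $t$, and $\|\rho(T)-\rho^1\|_{L^1}\leqslant3\eps$.

\medskip\noindent
We finally prove \textbf{closedness}. Let $T_j\to T>0$, and assume that Condition \ref{cond} holds at each $T_j$. Condition (C1) reads $\one_{\{t^0\geqslant T_j\}}(\rho^0-\Phi_{-T_j}\#\rho^1)=0$. It passes to the limit in $L^1$ by Lemma \ref{lem:null}. Condition (C2) passes to the limit because $h_0(x)$ and $h_T(x)$ are continuous functions of $T$.

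Now fix the endpoints $a_i,b_i$ of a cut for $T$. The finite ones are smaller than $T$, so they define a cut for $T_j$ when $j$ is large. By Lemma \ref{lem:null}, the indicator functions of the sets appearing in $D$ and $\capa$ converge almost everywhere. The sets $A_i$ stay in a fixed ball, and the value of $h_{b_i}$ on $A_i$ does not depend on the final time. Dominated convergence gives (C3).\hfill\qed

\subsection{Proof of Theorem \ref{th:point}}

We follow a plan again. This time each Moser pair is adapted to the true solution, so that it serves as a barrier.

\textbf{Step 1: The error estimate.} Choose $\eps'>0$ such that
\begin{equation}\label{eq:epsp}
3\eps'\leqslant\eps,\qquad 2\eps'<\frac\eps2\,e^{-\Lambda T}|\omega| .
\end{equation}
By Theorem \ref{th:main} and Proposition \ref{prop:plan}, there is a plan with accuracy $\eps'$ and with $N$ as large as we wish. Set $\delta:=\eps'/(4N)$. We construct the control successively on the intervals $[k\tau,(k+1)\tau]$, in such a way that
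\begin{equation}\label{eq:ek}
e_k:=\|\rho(k\tau)-f_k\|_{L^1}\leqslant\eps'+4k\delta .
\end{equation}
For $k=N$, this gives $\|\rho(T)-\rho^1\|_{L^1}\leqslant3\eps'\leqslant\eps$.

Assume that the control is built up to time $k\tau$. Put $f:=\rho(k\tau)$, and take $k\tau$ as the origin of time. All the velocities that we use have continuous divergence on each of finitely many time intervals. So $f$ is upper semicontinuous with compact support. In Steps 2 and 3, we choose a Moser pair such that
\begin{equation}\label{eq:pair}
f\leqslant\sigma_0,\qquad\|\sigma_0-f\|_{L^1(\omega)}\leqslant\delta,\qquad\mbox{\eqref{eq:s1} holds with }g=g_k .
\end{equation}
By (P1), we then have $\|\sigma_1-g_k\|_{L^1(\omega)}\leqslant\|f-f_k\|_{L^1(\omega)}+2\delta$. With \eqref{eq:psi}, this yields
\[
\|\psi_1\#f-g_k\|_{L^1}\leqslant\|f-f_k\|_{L^1(\omega^c)}+\delta+\|\sigma_1-g_k\|_{L^1(\omega)}\leqslant e_k+3\delta .
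\]
With either control $u_\eta$ or $\tilde u_\eta$, the state at time $\tau$ converges to $\Phi_\tau\#(\psi_1\#f)$ as $\eta\to0$. So $e_{k+1}\leqslant e_k+4\delta$ for small $\eta$. It remains to choose the pairs and to check the pointwise bounds.

\textbf{Step 2: Item (i).} By (C2), replacing $\rho^0$ with $\min\{\rho^0,\kappa\}$ changes it only on a negligible set. We may thus assume by induction that $f\leqslant\kappa$ everywhere.

Let $\phi_j$ be given by Lemma \ref{lem:approx}(i). Mollifying $r\mapsto\min\{r+1/j,\kappa\}$ at scale $1/j$, we get a smooth function $\chi_j$ with $\min\{r,\kappa\}\leqslant\chi_j(r)\leqslant\min\{r+2/j,\kappa\}$. Take $\zeta_j\in C_c^\infty(\omega;[0,1])$ converging to $1$ in $\omega$, and set
\[
\sigma_0:=\zeta_j\,\chi_j(\phi_j)+(1-\zeta_j)\kappa .
\]
This function is positive, satisfies $f\leqslant\sigma_0\leqslant\kappa$, and equals $\kappa$ outside a compact subset of $\omega$. For $j$ large, $\|\sigma_0-f\|_{L^1(\omega)}\leqslant\delta$. If $\sigma_0\equiv\kappa$, take $\sigma_1:=\kappa$, which satisfies \eqref{eq:s1} because $g_k\leqslant\kappa$. Otherwise, take $\sigma_1$ from Lemma \ref{lem:approx}(ii) with $H\equiv\kappa$. In both cases, \eqref{eq:pair} holds.

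We use the control $\tilde u_\eta$. By Lemma \ref{lem:moser}(iii), the solution is at most $\kappa$ on $[0,\eta]$. It remains so on $[\eta,\tau]$, because $J_s\geqslant1$ for $s\geqslant0$.

\textbf{Step 3: Item (ii).} The field $v$ may now compress the crowd. So we bound the density by a function that anticipates the compression until the next rearrangement. For $0\leqslant k<N$, let
\[
r_k(x):=\tau\min\big(\{l\geqslant1:\Phi_{l\tau}(x)\in\omega\}\cup\{N-k\}\big),\qquad
H_k(x):=\min_{0\leqslant s\leqslant r_k(x)}J_s(x),
\]
where $l$ is an integer. The function $r_k$ is upper semicontinuous and $J$ is continuous. Hence $H_k$ is lower semicontinuous, and $e^{-\Lambda T}\leqslant H_k\leqslant1$. If $k\leqslant N-2$ and $\Phi_\tau(x)\notin\omega$, then
\begin{equation}\label{eq:rec}
H_k(x)=\min\Big\{\min_{0\leqslant s\leqslant\tau}J_s(x),\ J_\tau(x)H_{k+1}(\Phi_\tau(x))\Big\}.
\end{equation}
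In all other cases, $H_k(x)=\min_{0\leqslant s\leqslant\tau}J_s(x)$. By (P1), (P2) and downward induction on $k$, we get $g_k\leqslant\kappa H_k$ almost everywhere.

Fix levels $\kappa+\eps/2=\kappa_0<\kappa_1<\dots<\kappa_N=\kappa+\eps$. For $k<N$, we will ensure that
\begin{equation}\label{eq:inv}
\rho(k\tau)\leqslant\kappa_k\ \mbox{ on }\R^d,\qquad\rho(k\tau)\leqslant\kappa_kH_k\ \mbox{ on }\R^d\setminus\omega .
\end{equation}

\textbf{Step 3.1: Initialization.} We have $\rho^0\leqslant\kappa h_0<\kappa_0h_0\leqslant\kappa_0$. Let $x$ belong to the compact set $\supp\rho^0\setminus\omega$. If $t^0(x)\geqslant T$, put $s_x:=T$. Otherwise, take $s_x\in(t^0(x),T)$ close to $t^0(x)$. In both cases we can arrange that
\[
\rho^0(x)<\kappa_0\min_{0\leqslant s\leqslant s_x}J_s(x).
\]
In the second case, we also have $\Phi_t(x)\in\omega$ for all $t$ in a compact subinterval of $(0,s_x)$ of positive length. These properties persist in a neighbourhood of $x$, with the same $s_x$ and the same subinterval. For $\tau$ small, we thus have $r_0\leqslant s_x$ and $\rho^0\leqslant\kappa_0H_0$ in this neighbourhood. By compactness, \eqref{eq:inv} holds for $k=0$ if $N$ is large enough.

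\textbf{Step 3.2: Induction.} Assume \eqref{eq:inv} at rank $k$, and fix $\lambda\in(\kappa_k,\kappa_{k+1})$. Let $\phi_j$ be given by Lemma \ref{lem:approx}(i). The sets $\{\phi_j\geqslant\lambda\}$ and $\{\phi_j\geqslant\lambda H_k\}$ decrease with $j$, and they are compact for large $j$. By \eqref{eq:inv}, the first family has empty intersection, and the intersection of the second one lies in $\omega$. For $j$ large, $\sigma_0:=\phi_j$ therefore satisfies $\sigma_0\leqslant\lambda$ everywhere, $\sigma_0\leqslant\lambda H_k$ outside a compact subset of $\omega$, and $\|\sigma_0-f\|_{L^1(\omega)}\leqslant\delta$. By (P1), \eqref{eq:ek} and \eqref{eq:epsp},
\[
\int_\omega\sigma_0\leqslant\int_\omega g_k+e_k+\delta\leqslant\kappa\int_\omega H_k+2\eps'<\lambda\int_\omega H_k .
\]
Lemma \ref{lem:approx}(ii) with $H=\lambda H_k$ gives $\sigma_1\leqslant\lambda H_k\leqslant\lambda$ such that \eqref{eq:pair} holds.

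We use the control $u_\eta$, with $\eta$ so small that also $e^{2C\eta}\lambda\leqslant\kappa_{k+1}$. By Lemma \ref{lem:moser}(ii), the solution is at most $\kappa_{k+1}$ on $[0,\eta]$. For $t\in[\eta,\tau]$, it satisfies
\[
\rho_\eta(\Phi_t(x),t)\leqslant\kappa_{k+1}\frac{H_k(x)}{J_t(x)}\leqslant\kappa_{k+1}.
\]
If $k+1<N$, taking $t=\tau$ and using \eqref{eq:rec} gives \eqref{eq:inv} at rank $k+1$. The control built in this way is smooth, and $\rho\leqslant\kappa_N=\kappa+\eps$ at all times.\hfill\qed

\subsection{Proofs of Corollaries \ref{cor:S} and \ref{cor:rec}}

\begin{proof}[Proof of Corollary \ref{cor:S}]
The functions $\cF,\cB$ are right-continuous, so $\cF(T)=\cB(T)=1$. We have $\Phi_T(\{t^0\geqslant T\})=\{t^1\geqslant T\}$. By Lemma \ref{lem:null}, both sides of (C1) thus vanish a.e.\ on $\{t^0\geqslant T\}$. We first check that
\begin{equation}\label{eq:SQ}
T\geqslant S\iff Q_T\geqslant0\mbox{ on }(0,T).
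\end{equation}
Let $T\geqslant S$ and $t\in(0,T)$. We may assume that $\cF(t)<1$. For $m\in(\cF(t),1]$ we have $\cF^{-1}(m)>t$. Hence $\cB^{-1}(1-m)<T-t$ and $\cB(T-t)\geqslant1-m$. Letting $m\to\cF(t)$ gives $Q_T(t)\geqslant0$. Conversely, assume that $Q_T\geqslant0$, and let $t:=\cF^{-1}(m)\leqslant T$. For $0<s<t$ we have $\cF(s)<m$, so $\cB(T-s)\geqslant1-m$. Thus $\cB^{-1}(1-m)\leqslant T-t$. This last bound also holds if $t=0$, and \eqref{eq:SQ} follows.

By Lemma \ref{lem:null}, $D([0,t))=Q_T(t)$ for $0<t<T$, and $D([0,T])=0$. With the convention $Q_T(0)=Q_T(\infty)=0$, every cut therefore satisfies
\begin{equation}\label{eq:DQ}
D(E)=\sum_i\big(Q_T(b_i)-Q_T(a_i)\big).
\end{equation}

\textbf{Item (i).} If $0\leqslant Q_T\leqslant\kappa|\omega|$, then \eqref{eq:DQ} gives $D(E)\leqslant\kappa|\omega|\,\#\{i:b_i<T\}\leqslant\kappa\capa(E)$. Conversely, the cut $[t,T]$ has capacity zero and surplus $-Q_T(t)$, so (C3) implies $Q_T\geqslant0$. We conclude by \eqref{eq:SQ} and Theorem \ref{th:main}.

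\textbf{Item (ii).} Each $A_i$ now equals $\omega$ up to a negligible set. Condition (C3) for the cut $[0,t)$ reads $Q_T(t)\leqslant\kappa|\omega|$. The last assertion holds because $\sup Q_T$ is non-decreasing in $T$, while (C2) does not depend on $T\geqslant S_*$.

\textbf{Item (iii).} If $\rho_n(T)\to\rho^1$ in $L^1$, we pass to the limit in \eqref{eq:cut} with $E=[t,T]$ and find $Q_T(t)\geqslant0$. Conversely, let $T\geqslant S$. For $K>0$, replace $\rho^l$ by the bounded probability density
\[
\rho^l\,\one_{\{\rho^l\leqslant K\}}+\mu^l(\rho^l>K)\,\frac{\one_\omega}{|\omega|}.
\]
This can only increase $\cF$ and $\cB$, so it does not increase $S$ or $S_*$. Item (i) applies to the new data when $\kappa$ is large. By Theorem \ref{th:main}, they can be joined approximately in $L^1$ by smooth controls. They converge to $\rho^0,\rho^1$ in $L^1$ as $K\to\infty$, and the solution operators are isometries. The result follows.
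\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rec}]
Conditions (C1) and (C2) hold because $T>P\geqslant S_*$ and $h_b\equiv1$. Let $E$ be a cut. Since $D(E)\leqslant1$, we may assume that $\kappa\capa(E)<1$. Then $E$ has $n'<1/(\kappa|\omega|)$ endpoints $b_i<T$. The $a_i$ and $b_i$ divide $(0,T)$ into at most $2n'+2$ open intervals. One of them, say $U$, is longer than $P$.

Assume that $U\cap E=\varnothing$. For $\mu^0$-a.e.\ $x$ with $t^0(x)\in E$, the trajectory of $v$ starting from $x$ has a visit in $E$ and a later visit in $U$. The uncontrolled solution is at most $\kappa$. Lemma \ref{lem:cross}(i) with $u=0$ thus gives
\[
D(E)\leqslant\mu^0(t^0\in E)\leqslant\kappa\sum_{b_i<T}|A_i|=\kappa\capa(E).
\]
Assume now that $U\subset E$. For $\mu^1$-a.e.\ $y$ with $T-t^1(y)\notin E$, this time is none of the $b_i$ by Lemma \ref{lem:null}. The trajectory of $v$ ending at $y$ then has a visit in $U$ and a later visit outside $E$. Using the uncontrolled solution ending at $\rho^1$, we obtain $D(E)\leqslant\mu^1(T-t^1\notin E)\leqslant\kappa\capa(E)$. So (C3) holds, and Theorem \ref{th:main} applies.
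\end{proof}

\section{Examples}\label{sec:ex}

The first two examples are those of \cite[Section 5]{DMR20}. In all three, $\Div v=0$ and $\rho^0$ is uniform on a compact set. By Theorem \ref{th:point}(i), the density bound can therefore be imposed exactly.

\subsection{Example 1: a translation on the line}

Take $v=1$, $\omega=(5,6)$, $\rho^0=\frac12\one_{[0,2]}$ and $\rho^1=\frac12\one_{(7,8)\cup(10,11)}$. Then $S=8$, and trajectories do not return. The function $\cF$ rises from $0$ to $1$ with slope $1/2$ on $[3,5]$, and $\cB$ is $\frac12$-Lipschitz. For $T\geqslant8$, it follows that $\sup Q_T=Q_T(5)=\cB(T-5)$. Corollary \ref{cor:S} gives
\[
\kappa^*(T)=\left\{\begin{array}{ll}
1/2&\mbox{if }8\leqslant T\leqslant9,\\
(T-8)/2&\mbox{if }9\leqslant T\leqslant10,\\
1&\mbox{if }T\geqslant10.
\end{array}\right.
\]
The simulation in \cite{DMR20} reaches the density $1.1$ for $T=8.1$. In fact, the initial density $1/2$ need never be exceeded, even for $T=8$. With this bound, controllability is lost for $T>9$, because $\omega$ cannot hold all the agents who have to wait.

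\subsection{Example 2: a translation in the plane}

Take $v=(1,0)$, $\omega=(5,7)\times(0,4)$ and
\[
\rho^0=\tfrac18\one_{[0,4]\times[1,3]},\qquad\rho^1=\tfrac1{16}\one_{((8,14)\times(0,4))\setminus((9,13)\times(1,3))}.
\]
Again $S=8$. Since $|\omega|=8$ and $Q_T\leqslant1$, Corollary \ref{cor:S} gives $\kappa^*(T)=1/8$ for all $T\geqslant8$. The simulation in \cite{DMR20} reaches the density $8$ for $T=9$.

\subsection{Example 3: a rotation}\label{sec:rot}

In this example, the constraint delays controllability without destroying it. Let $v(x)=\zeta(|x|)(-x_2,x_1)$ in $\R^2$, where $\zeta$ is smooth, compactly supported and equal to $1$ on $[0,2]$. Consider the annulus $\{\sqrt2<|x|<2\}$, in which the area of a sector equals its angle. Let $\omega$ be the sector of polar angles in $(0,\vartheta)$, with $0<\vartheta<\pi$. Let $\rho^0=1/\pi$ on the closed lower half of the annulus, let $\rho^1=1/(2\pi)$ on the whole annulus, and let $\kappa=1/\pi$. We have $S\leqslant\cF^{-1}(1)+\cB^{-1}(1)\leqslant3\pi$. We claim that
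\[
\frac{\pi^2}{2\vartheta}-\frac{3\pi}2\leqslant T_\kappa\leqslant\frac{4\pi^2}{\vartheta}+4\pi .
\]
The upper bound is Corollary \ref{cor:rec} with $P=2\pi$.

For the lower bound, let $T$ be $\kappa$-admissible. Condition (C1) forces $T\geqslant\pi$. Let $E$ be the cut that coincides with $\bigcup_{k\geqslant0}[2k\pi,(2k+1)\pi)$ on $[0,T)$. Then $\mu^0(t^0\in E)=1$. Under $\mu^1$, the time $t^1$ has an atom of mass $\vartheta/(2\pi)$ at $0$, and density $1/(2\pi)$ on $(0,2\pi-\vartheta)$. Hence $\mu^1(T-t^1\in E)\leqslant(\pi+\vartheta)/(2\pi)$.

Almost every point of $A_i\setminus\omega$ satisfies $t^1\leqslant\pi$, $t^0<\pi$ and $t^0+t^1=2\pi-\vartheta$. It follows that $|A_i|\leqslant2\vartheta$. There are at most $(T+\pi)/(2\pi)$ endpoints $b_i<T$. Condition (C3) thus implies
\[
\frac{\pi-\vartheta}{2\pi}\leqslant\frac{2\vartheta}\pi\cdot\frac{T+\pi}{2\pi},
\]
which is the lower bound.

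\appendix

\section{Proof of Lemma \ref{lem:approx}}

\textbf{Item (i).} The function $f$ is bounded. The functions $f^j(x):=\sup_y\{f(y)-j|x-y|\}$, $j\geqslant1$, are Lipschitz, non-negative and supported in a fixed ball. They decrease to $f$ by upper semicontinuity. Mollify $f^j$ at a scale at most $1$, with uniform error at most $2^{-j-2}$, and add $2^{-j}$. The resulting functions satisfy
\[
f<\phi_{j+1}\leqslant f^{j+1}+\tfrac58\,2^{-j}\leqslant f^j+\tfrac34\,2^{-j}\leqslant\phi_j ,
\]
and they converge to $f$.

\textbf{Item (ii).} Let $\mathcal C$ be the convex set of smooth functions $\sigma$ such that $0<\sigma\leqslant H$ on $\R^d$ and $\sigma-\sigma_0\in C_c^\infty(\omega)$. We first show that every measurable $g'$ with $0\leqslant g'\leqslant H$ a.e.\ in $\omega$ is a limit in $L^1(\omega)$ of elements of $\mathcal C$.

The Lipschitz functions $\inf_y\{H(y)+j|x-y|\}$ increase to $H$ and are at least $\inf H$. Mollifying them and subtracting small constants, we get smooth functions $0<H^j\leqslant H$ converging pointwise to $H$. Take smooth $\gamma^j:\R^d\to(0,1]$ converging to $g'/H$ in $L^1(\omega)$. Take also $\zeta_j\in C_c^\infty(\omega;[0,1])$ converging to $1$ in $\omega$, and equal to $1$ on a compact set outside which $\sigma_0\leqslant H$. Then $\zeta_j\gamma^jH^j+(1-\zeta_j)\sigma_0$ belongs to $\mathcal C$ and converges to $g'$.

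Let $m:=\int_\omega\sigma_0$, so that $0<m<\int_\omega H$. Approximating $0$ and $H$, we find $\sigma^-,\sigma^+\in\mathcal C$ with $\int_\omega\sigma^-<m<\int_\omega\sigma^+$. Choose $g'$ with $\int_\omega g'=m$, on the segment from $g$ to $0$ or on the segment from $g$ to $H$. Since $g'-g$ has constant sign, $\|g'-g\|_{L^1(\omega)}=|\int_\omega(\sigma_0-g)|$. Let $\sigma^j\in\mathcal C$ converge to $g'$. A convex combination of $\sigma^j$ with $\sigma^-$ or $\sigma^+$ has integral exactly $m$ over $\omega$, and the weight of $\sigma^\pm$ in it tends to zero. For $j$ large, this combination is the required function $\sigma_1$.\hfill\qed

\end{document}
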